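# LOCAL CONVERGENCE OF THE AUGMENTED LAGRANGIAN METHOD WITH UNBALANCED PENALTY PARAMETERS UNDER SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian method with a separate penalty parameter for each constraint, started near a primal-dual solution that satisfies the second-order sufficient condition. With a single parameter, linear convergence is known to need no constraint qualification. We show that this is false for separate parameters, and we determine how unbalanced they may be. The answer involves an order $\nu\in[2,\infty]$ of the constraints, defined through the minimal linearly dependent sets of active gradients. Let $\sigma_k$ be the Karush–Kuhn–Tucker residual and let $\theta_k=\rho^k_{\max}(\sigma_k/\rho^k_{\min})^\nu$. Suppose that the smallest parameter exceeds a fixed threshold, that $\sum_k\theta_k$ is small, and that local solutions of the subproblems are computed to an explicit tolerance. Then the method converges, and each iteration multiplies the residual by $O(1/\rho^k_{\min})$. If $\theta_k\le\sigma_k$, the primal-dual rate is $Q$-linear. The value $\nu=2$ is admissible for every problem. For every analytic constraint system, the largest admissible order is the best possible exponent. Consequently, for analytic constraints we obtain a constraint qualification that is necessary and sufficient for local linear convergence with all objectives satisfying second-order sufficiency and all sufficiently large parameters. If the imbalance is unrestricted, increasing one parameter can reduce the rate to $1/k$ on a polynomial problem, and can destroy convergence on a smooth one. By contrast, for large enough initial parameters and close enough starting points, a Powell-type update rule gives bounded parameters and linear convergence without any constraint qualification. The convergence theorem also covers variational problems and, for equality constraints, noncritical multipliers.

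**Key words.** Augmented Lagrangian, method of multipliers, separate penalty parameters, degenerate constraints, second-order sufficiency, scaled projections, linear convergence.

**AMS subject classifications.** 90C30, 90C33, 65K05.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, and let $0\le l\le m$. We are concerned with the problem
$$
\min f(x)\quad\text{s.t.}\quad g_i(x)=0,\ \ i=1,\dots,l,\qquad g_i(x)\le 0,\ \ i=l+1,\dots,m. \tag{1.1}
$$
The augmented Lagrangian method for (1.1) is due to Hestenes [11], Powell [15] and Rockafellar [16]. In Powell's formulation every constraint has its own penalty parameter, so that only the constraints that make slow progress are penalized more heavily. Several parameters are also used in [1, 3] and in the solver QPALM [10].

Let $Q=\mathbb R^l\times\mathbb R_+^{m-l}$, and let $\Pi_Q$ be the projection onto $Q$. For a vector $\rho\in(0,\infty)^m$ of penalty parameters, set
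$$
\Lambda(x,\mu;\rho)=\Pi_Q\big(\mu+\operatorname{diag}(\rho)g(x)\big),\qquad
\bar L(x,\mu;\rho)=f(x)+\sum_{i=1}^m\frac{\Lambda_i(x,\mu;\rho)^2-\mu_i^2}{2\rho_i}. \tag{1.2}
$$
An exact iteration of the method reads
$$
x^{k+1}\ \text{minimizes}\ \bar L(\cdot,\mu^k;\rho^k),\qquad \mu^{k+1}=\Lambda(x^{k+1},\mu^k;\rho^k). \tag{1.3}
$$

Some terminology is needed to discuss what is known. With $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$, the Karush–Kuhn–Tucker (KKT) system of (1.1) is
$$
\frac{\partial L}{\partial x}(x,\mu)=0,\qquad \mu=\Pi_Q(\mu+g(x)). \tag{1.4}
$$
We fix a solution $\bar w=(\bar x,\bar\mu)$ of (1.4) and write $\mathcal M$ for the set of all multipliers associated with $\bar x$. Let $\mathcal I=\{i\mid g_i(\bar x)=0\}$, and let $\mathcal J$ be the set of the remaining indices. Let $\mathcal I_1$ consist of the equality constraints and the inequality constraints with $\bar\mu_i>0$, and put $\mathcal I_0=\mathcal I\setminus\mathcal I_1$. Strict complementarity means that $\mathcal I_0=\emptyset$. With $H=\frac{\partial^2L}{\partial x^2}(\bar w)$, the second-order sufficient condition (SOSC) is
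$$
\langle Hu,u\rangle>0\quad\text{for all } u\ne0 \text{ with } g'_{\mathcal I_1}(\bar x)u=0,\ \ g'_{\mathcal I_0}(\bar x)u\le0. \tag{1.5}
$$

The classical local theory [2] assumes that the active gradients are linearly independent. Fernández and Solodov [7] removed this assumption for a single penalty parameter: near a multiplier satisfying (1.5), convergence is $Q$-linear once the parameter exceeds a threshold. For equality constraints, SOSC was later weakened to noncriticality of the multiplier, and variational problems were included [13]. Composite problems are treated in [8, 9], and in [17] under a stronger second-order condition. These rate results all use a single parameter. For convex semidefinite programs, convergence with variable penalty matrices is studied in [19]. The rate results for nonconvex problems with several parameters that we know of, such as [3], assume linear independence. The extension of the degenerate theory to separate parameters is the first of the research directions proposed at the end of [7].

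If the ratios between the parameters are fixed, one can rescale the constraints and apply [7]. However, the threshold, the neighborhood and the rate constant then depend on those ratios. This is of no help for an adaptive rule, whose purpose is to change the ratios.

One might expect that raising a penalty parameter can only accelerate the outer iterations. We show that on degenerate problems this is not so, and we quantify the effect. To the constraints we attach an *order of redundancy* $\nu\in[2,\infty]$ (Definition 2.1); the value $\nu=2$ is always admissible. Let $\sigma_k$ be the residual of (1.4) at the $k$th iterate, and let $\rho^k_{\min}$ and $\rho^k_{\max}$ be the extreme components of $\rho^k$. Under SOSC, for iterates near $\bar w$ and $\rho^k_{\min}$ above a fixed threshold, we prove that
$$
\sigma_{k+1}\le \frac{c\,\sigma_k}{\rho^k_{\min}},\qquad
\|\mu^{k+1}-\mu^k\|\le c(\sigma_k+\theta_k),\qquad
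\theta_k=\rho^k_{\max}\Big(\frac{\sigma_k}{\rho^k_{\min}}\Big)^{\nu}. \tag{1.6}
$$
Here $c$ does not depend on the penalty parameters, and $\theta_k=0$ if $\nu=\infty$. Local convergence follows when $\sum_k\theta_k$ is small, with a $Q$-linear rate when $\theta_k\le\sigma_k$ (Theorem 3.5). The latter inequality is automatic for equal parameters.

The term $\theta_k$ is not an artifact of the proof. Take any analytic constraint system whose largest admissible order $\nu$ is finite. For a suitable objective, the dual steps are bounded *below* by a multiple of $\theta_k$ along entire trajectories. A one-step lower bound of the same order holds for generic objectives satisfying SOSC and strict complementarity (Theorem 4.2). For analytic constraints this identifies the exact constraint qualification under which arbitrary large parameters are safe (Corollary 4.3). It requires a Lipschitzian error bound for each subfamily of active constraints, regarded as equations, whose gradients do not span all the active gradients.

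Our main tool is a nonlinear version (Proposition 3.2) of the bound on scaled projections of Dikin [5], Stewart [18] and Todd [20]. Two ideas in its proof come from the linear theory: working with minimal dependent sets, as in [4], and choosing a basis greedily according to the weights, as in [21]. The use of the KKT error bound to pass from one-step estimates to convergence follows [7].

Section 2 states the iterative scheme and defines the order of redundancy. Section 3 contains the convergence analysis. Section 4.1 proves sharpness, Section 4.2 gives examples in which the primal sequence itself is slow or divergent, and Section 4.3 treats practical update rules.

We use the Euclidean norm, and $B$ is the closed unit ball. Index sets as subscripts select components or rows. We write $a_i=g_i'(\bar x)$, $A=g'_{\mathcal I}(\bar x)$ and $p=\operatorname{rank}A$. By convention, $t^\infty=0$ for every $t\ge0$. The letter $K$ stands for positive constants that may change from line to line. In Sections 2 and 3 they depend only on the problem data, $\bar w$ and $\nu$, and they remain valid when neighborhoods are reduced.

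## 2. The iterative scheme and preliminary facts

Symmetry of $H$ plays no role in the convergence theorem. We therefore allow any $C^1$ mapping $F:\mathbb R^n\to\mathbb R^n$ in place of $f'$, and define
$$
\Psi(x,\mu)=F(x)+g'(x)^\top\mu,\qquad H=\frac{\partial\Psi}{\partial x}(\bar w).
$$
With $\Psi$ in place of $\partial L/\partial x$, system (1.4) is the KKT system of a variational problem. Its natural residual is the locally Lipschitz function
$$
\sigma(x,\mu)=\big\|\big(\Psi(x,\mu),\ \mu-\Pi_Q(\mu+g(x))\big)\big\|.
$$

**Assumption A.** Either (1.5) holds, or $l=m$ and $\bar\mu$ is noncritical, which means that no $u\in\ker A\setminus\{0\}$ satisfies $Hu\in\operatorname{im}A^\top$.

It is known [12] that Assumption A implies the existence of $\beta>0$ such that
$$
\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M)\le\beta\,\sigma(x,\mu)\quad\text{for all }(x,\mu)\text{ near }\bar w. \tag{2.1}
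$$

In the optimization case, $\frac{\partial\bar L}{\partial x}(x,\mu;\rho)=\Psi(x,\Lambda(x,\mu;\rho))$. Accordingly, we call $(x,\lambda)$ an *exact solution of the subproblem with data* $(\mu,\rho)$ if $\lambda=\Lambda(x,\mu;\rho)$ and $\Psi(x,\lambda)=0$.

Let $W=(\bar x+\delta B)\times(\bar\mu+\delta B)$, where $\delta>0$ will be fixed in Proposition 3.3. Given $w^k=(x^k,\mu^k)\in\mathbb R^n\times Q$, put $\sigma_k=\sigma(w^k)$ and choose $\rho^k$ and a tolerance $\epsilon_k\in[0,\sigma_k/\rho^k_{\max}]$. The next iterate is any point $w^{k+1}$ with
$$
\mu^{k+1}=\Lambda(x^{k+1},\mu^k;\rho^k),\qquad \|\Psi(w^{k+1})\|\le\epsilon_k,\qquad w^{k+1}\in W. \tag{2.2}
$$
The last requirement excludes remote stationary points of the subproblem. The set $W$ does not depend on $k$ or on the penalty parameters. Proposition 3.6 gives conditions under which minimizers of $\bar L$ over a fixed ball satisfy this requirement.

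We turn to the quantity that governs the admissible imbalance. A set $S\subset\mathcal I$ is a *circuit* if the vectors $a_i$, $i\in S$, are linearly dependent while every proper subfamily is independent. These vectors then have rank $|S|-1$. The circuit is *nonspanning* if $|S|-1<p$. For $i\in S$, the set
$$
N_{S,i}=\{x\mid g_j(x)=0,\ j\in S\setminus\{i\}\}
$$
is a manifold near $\bar x$, with tangent space $\ker g_S'(\bar x)$ at $\bar x$. If $S=\{i\}$, that is, if $a_i=0$, then $N_{S,i}=\mathbb R^n$.

**DEFINITION 2.1.** *Let $\nu\in[2,\infty]$. The constraints are redundant to order $\nu$ at $\bar x$ if, for every nonspanning circuit $S$ and every $i\in S$,*
$$
|g_i(x)|\le K\|x-\bar x\|^\nu\quad\text{for all }x\in N_{S,i}\text{ near }\bar x.
$$

For $\nu=\infty$ this says that $g_i$ vanishes on $N_{S,i}$ near $\bar x$. This holds for affine constraints, and more generally under the constant rank condition [14]. It also holds whenever any $p$ of the active gradients are linearly independent, because then there are no nonspanning circuits.

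For the equations $x_1^q=0$, $x_2=0$, with an integer $q\ge2$, the largest admissible order is $q$. For the complementarity constraints $x_1\ge0$, $x_2\ge0$, $x_1x_2\le0$ at the origin, it is $2$.

**LEMMA 2.2.** *Let $S$ be a circuit, let $i\in S$, and write $a_i=\sum_{j\in S\setminus\{i\}}t_ja_j$. Put $h=g_i-\sum_{j\in S\setminus\{i\}}t_jg_j$. Then, for $x$ near $\bar x$,*
$$
|h(x)|\le K\|x-\bar x\|^2. \tag{2.3}
$$
*In particular, the constraints are always redundant to order $2$. If they are redundant to order $\nu$ and $S$ is nonspanning, then*
$$
|h(x)|\le K\big(\|x-\bar x\|\,\|g_{S\setminus\{i\}}(x)\|+\|x-\bar x\|^\nu\big). \tag{2.4}
$$

*Proof.* We have $h(\bar x)=0$ and $\|h'(x)\|\le K\|x-\bar x\|$, which gives (2.3). Redundancy to order $2$ follows because $h=g_i$ on $N_{S,i}$.

The vectors $a_j$, $j\in S\setminus\{i\}$, are independent. By the Lyusternik theorem there is $x'\in N_{S,i}$ with
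$$
\|x-x'\|\le K\|g_{S\setminus\{i\}}(x)\|\le K\|x-\bar x\|.
$$
Hence $|h(x)|\le K\|x-\bar x\|\,\|x-x'\|+|g_i(x')|$, and (2.4) follows. ∎

Redundancy to infinite order can be expressed as a constraint qualification of a familiar kind.

**PROPOSITION 2.3.** *The constraints are redundant to order $\infty$ if and only if, for every $J\subset\mathcal I$ with $\operatorname{rank}g'_J(\bar x)<p$,*
$$
\operatorname{dist}\big(x,\,g_J^{-1}(0)\big)\le K\|g_J(x)\|\quad\text{for all }x\text{ near }\bar x. \tag{2.5}
$$

*Proof.* Suppose that the order is infinite, and let $J_0\subset J$ index a basis of the span of $\{a_j\mid j\in J\}$. Every $i\in J\setminus J_0$ forms a nonspanning circuit with a subset of $J_0$. Thus $g_J^{-1}(0)$ and $g_{J_0}^{-1}(0)$ coincide near $\bar x$, and (2.5) follows from the Lyusternik theorem.

Conversely, apply (2.5) to a nonspanning circuit $S$. Let $x\in N_{S,i}$, and let $x'$ be a nearest point to $x$ in $g_S^{-1}(0)$. With $h$ as in Lemma 2.2,
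$$
\|x-x'\|\le K|g_i(x)|=K|h(x)-h(x')|\le K\|x-\bar x\|\,\|x-x'\|.
$$
For $x$ near $\bar x$ this forces $x=x'$, so $g_i(x)=0$. ∎

The plan of the analysis is as follows. Stationarity in the subproblem controls $A^\top(\mu^{k+1}-\mu^k)_{\mathcal I}$. If the active gradients are dependent, this leaves the component of the dual step in $\ker A^\top$ undetermined. That component can carry the multiplier out of the region where (2.1) holds. We bound it by using the fact that the active part of the step is a nonnegative diagonal multiple of $g_{\mathcal I}(x^{k+1})$.

## 3. Local convergence analysis

We begin with the bound of [5, 18, 20], in the form that we need and with its short proof.

**LEMMA 3.1.** *There is $\chi>0$ such that $\|Dy\|\le\chi\|A^\top Dy\|$ for all $y\in\operatorname{im}A$ and all diagonal matrices $D$ with nonnegative entries.*

*Proof.* The vector $Dy$ belongs to the closed cone
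$$
\{v\mid v_iy_i\ge0\text{ for all }i,\ \ v_i=0\text{ whenever }y_i=0\}.
$$
If $v$ lies in this cone and $A^\top v=0$, then $\langle v,y\rangle=0$, and therefore $v=0$. By compactness, $\|v\|\le\chi\|A^\top v\|$ on the cone for some $\chi$. The cone depends only on the signs of the components of $y$, so only finitely many cones occur. ∎

The next result replaces the subspace $\operatorname{im}A$ by the local image of $g_{\mathcal I}$.

**PROPOSITION 3.2.** *Let the constraints be redundant to order $\nu$. There are $K>0$ and a neighborhood of $\bar x$ with the following property. Let $x$ belong to this neighborhood, let $d\in\mathbb R_+^{\mathcal I}$, and put $\xi=\|x-\bar x\|$ and $v=\operatorname{diag}(d)g_{\mathcal I}(x)$. Then, for some $b\in[0,d_{\max}]$,*
$$
\|v\|\le K\big(\|A^\top v\|+b\,\xi^2+d_{\max}\,\xi^\nu\big), \tag{3.1}
$$
$$
b\,\|g_{\mathcal I}(x)\|\le K\big(\|v\|+b\,\xi^2\big). \tag{3.2}
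$$

*Proof.* Go through $\mathcal I$ in order of nonincreasing $d_i$, and keep an index if its gradient is not in the span of the gradients already kept. The resulting set $\mathcal B$ indexes a basis of the row space of $A$. Let $b=\min_{j\in\mathcal B}d_j$, with $b=d_{\max}$ if $p=0$.

For $i\in\mathcal I\setminus\mathcal B$, write $a_i=\sum_{j\in\mathcal B}t_{ij}a_j$. The set $S_i=\{i\}\cup\{j\mid t_{ij}\ne0\}$ is a circuit, and by construction
$$
d_i\le d_j\quad\text{for all }j\in S_i. \tag{3.3}
$$
Define $y_j=g_j(x)$ for $j\in\mathcal B$, and $y_i=\sum_jt_{ij}g_j(x)$ for $i\in\mathcal I\setminus\mathcal B$. Then $y\in\operatorname{im}A$, because the rows indexed by $\mathcal B$ are independent.

If $S_i$ is nonspanning, then (2.4) and (3.3) give
$$
d_i|g_i(x)-y_i|\le K\Big(\xi\sum_{j\in S_i\setminus\{i\}}d_j|g_j(x)|+d_i\xi^\nu\Big)\le K\big(\xi\|v\|+d_{\max}\xi^\nu\big).
$$
Otherwise $S_i=\mathcal B\cup\{i\}$. In this case $d_i\le b$, and (2.3) gives $d_i|g_i(x)-y_i|\le Kb\xi^2$. There are finitely many circuits, so with $D=\operatorname{diag}(d)$ we obtain
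$$
\|v-Dy\|\le K\big(\xi\|v\|+b\xi^2+d_{\max}\xi^\nu\big),
$$
where $K$ is independent of $d$. By Lemma 3.1,
$$
\|v\|\le\chi\|A^\top v\|+(1+\chi\|A\|)\,\|v-Dy\|.
$$
For small $\xi$, the term containing $\xi\|v\|$ can be moved to the left-hand side. This proves (3.1).

Finally, (2.3) implies $\|g_{\mathcal I}(x)\|\le K(\|g_{\mathcal B}(x)\|+\xi^2)$. Since $b\|g_{\mathcal B}(x)\|\le\|v\|$, we obtain (3.2). ∎

We can now estimate one step of the method, uniformly in the penalty parameters.

**PROPOSITION 3.3.** *Let Assumption A hold, and let the constraints be redundant to order $\nu$. There exist $\delta,c_0>0$ and $\rho_*\ge1$ such that (2.1) holds on $W$ and the following is true. Let $\mu\in Q\cap(\bar\mu+\delta B)$ and $\rho_{\min}\ge\rho_*$, and let $(x,\lambda)\in W$ satisfy $\lambda=\Lambda(x,\mu;\rho)$. Put $\tau=\operatorname{dist}(\mu,\mathcal M)+\rho_{\max}\|\Psi(x,\lambda)\|$. Then*
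$$
\sigma(x,\lambda)\le\frac{c_0\tau}{\rho_{\min}},\qquad
\|\lambda-\mu\|\le c_0\Big(\tau+\rho_{\max}\Big(\frac{\tau}{\rho_{\min}}\Big)^{\nu}\Big). \tag{3.4}
$$

*Proof.* Let $\hat\mu$ be the projection of $\mu$ onto the closed convex set $\mathcal M$, so that $\|\hat\mu-\bar\mu\|\le\delta$. Write
$$
s=\|\mu-\hat\mu\|,\qquad e=\|\Psi(x,\lambda)\|,\qquad \xi=\|x-\bar x\|,\qquad v=(\lambda-\mu)_{\mathcal I},
$$
and put $V_i=v_i/\rho_i$ for $i\in\mathcal I$.

Take $\delta$ so small that $g_i\le-2\delta$ on $\bar x+\delta B$ for all $i\in\mathcal J$. Then $\lambda_{\mathcal J}=0=\hat\mu_{\mathcal J}$. Consequently $\|\lambda-\mu\|\le s+\|v\|$, and the inactive constraints do not contribute to the second block of $\sigma(x,\lambda)$.

For $i\in\mathcal I$, either $v_i=\rho_ig_i(x)$, or $i>l$ and $\rho_ig_i(x)<-\mu_i=v_i\le0$. In both cases
$$
v_i=d_ig_i(x)\quad\text{for some }d_i\in[0,\rho_i]. \tag{3.5}
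$$
Hence $|V_i|\le|g_i(x)|$ and $\rho_iV_i^2\le v_ig_i(x)$. Moreover, $g_i(x)-V_i$ is zero in the first case. In the second case it is negative and $\lambda_i=0$. Thus $\lambda_i$ is the projection of $\lambda_i+g_i(x)-V_i$ onto the $i$th factor of $Q$. Since projections are nonexpansive, we conclude from this and (2.1) that
$$
\sigma(x,\lambda)\le e+\|V\|\le e+\|g_{\mathcal I}(x)\|,\qquad \xi\le\beta(e+\|V\|). \tag{3.6}
$$

Next, $g'_{\mathcal I}(x)^\top(\lambda-\hat\mu)_{\mathcal I}=\Psi(x,\lambda)-\Psi(x,\hat\mu)$. We have $\Psi(\bar x,\hat\mu)=0$ and $\|\lambda-\hat\mu\|\le2\delta$. Therefore
$$
\|A^\top(\lambda-\hat\mu)_{\mathcal I}\|\le K(e+\xi),\qquad \|A^\top v\|\le K(s+e+\xi). \tag{3.7}
$$
Write $v=(\lambda-\hat\mu)_{\mathcal I}-(\mu-\hat\mu)_{\mathcal I}$ and $g_{\mathcal I}(x)=A(x-\bar x)+O(\xi^2)$. The first inequality in (3.7) then yields
$$
\sum_{i\in\mathcal I}\rho_iV_i^2\le\langle v,g_{\mathcal I}(x)\rangle\le K\xi(s+e+\xi). \tag{3.8}
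$$
If $\|V\|>e$, then (3.6) and (3.8) give $\rho_{\min}\|V\|\le K(s+\|V\|)$. Choosing $\rho_*$ at least twice this constant, we obtain in all cases $\|V\|\le e+Ks/\rho_{\min}$. Together with (3.6), this proves the first estimate in (3.4). It also shows that $\xi\le K\tau/\rho_{\min}$.

Now apply Proposition 3.2 with the weights in (3.5). By (3.6) and (3.2),
$$
b\xi\le K\big(\rho_{\max}e+\|v\|+b\xi^2\big).
$$
For small $\delta$ it follows that $b\xi\le K(\tau+\|v\|)$. Substituting this and (3.7) into (3.1), we find
$$
\|v\|\le K\big(\tau+\xi\|v\|+\rho_{\max}\xi^\nu\big).
$$
Reduce $\delta$ once more to absorb the middle term. Since $\xi\le K\tau/\rho_{\min}$, the second estimate in (3.4) follows. ∎

From now on $\delta$, and hence $W$, is fixed. The estimates (3.4) apply to every solution in $W$, which allows us to prove solvability by continuation. We use the standard properties of the Brouwer degree [6, Section 2.1].

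**PROPOSITION 3.4.** *Under the assumptions of Proposition 3.3, there is $\eta_1>0$ such that the subproblem with data $(\mu,\rho)$ has an exact solution in $W$ whenever*
$$
\mu\in Q\cap(\bar\mu+\eta_1B),\qquad \rho_{\min}\ge\rho_*,\qquad
\rho_{\max}\big(\operatorname{dist}(\mu,\mathcal M)/\rho_{\min}\big)^\nu\le\eta_1 .
$$

*Proof.* Exact solutions are the zeros of the continuous mapping
$$
G_{\mu,\rho}(x,\lambda)=\big(\Psi(x,\lambda),\ \lambda-\Lambda(x,\mu;\rho)\big).
$$
Deform the data along three line segments. First move $\mu$ to its projection onto $\mathcal M$. Then move this projection to $\bar\mu$. Finally move $\rho$ to $(\omega,\dots,\omega)$, where $\omega\ge\rho_*$ is chosen below.

The three conditions in the statement hold throughout this deformation. By (3.4) and (2.1), every zero in $W$ satisfies
$$
\|x-\bar x\|\le\beta c_0\eta_1,\qquad \|\lambda-\bar\mu\|\le(1+2c_0)\eta_1.
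$$
For small $\eta_1$ there are thus no zeros on the boundary of $W$, and the degree is constant. For the final data, (3.4) with $\tau=0$ shows that $\bar w$ is the only zero in $W$. It suffices to prove that its index is nonzero.

Write $\Lambda(x)$ for the value of $\Lambda$ at the final data, and put $\Phi(x)=\Psi(x,\Lambda(x))$. We claim that for large $\omega$, the point $\bar x$ is an isolated zero of $\Phi$ with index $\pm1$.

If (1.5) holds, we use the expansion
$$
\langle\Phi(\bar x+u),u\rangle=\langle Hu,u\rangle+\omega\Big(\sum_{i\in\mathcal I_1}\langle a_i,u\rangle^2+\sum_{i\in\mathcal I_0}\max\{0,\langle a_i,u\rangle\}^2\Big)+o(\|u\|^2).
$$
The expression in parentheses vanishes exactly on the cone in (1.5). By compactness of the unit sphere, for large $\omega$ the right-hand side is positive for all small $u\ne0$. The index is then $1$.

In the other case of Assumption A, $\Phi'(\bar x)=H+\omega A^\top A$. If this matrix had unit null vectors for a sequence $\omega\to\infty$, any accumulation point $u$ of these vectors would satisfy $Au=0$ and $Hu\in\operatorname{im}A^\top$. This contradicts noncriticality. Hence the matrix is nonsingular for large $\omega$, and the claim follows.

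Finally, consider in succession the homotopies
$$
\big(\Psi(x,(1-t)\lambda+t\Lambda(x)),\ \lambda-\Lambda(x)\big),\qquad
\big(\Phi(x),\ \lambda-(1-t)\Lambda(x)-t\bar\mu\big),\qquad t\in[0,1].
$$
Near $\bar w$, their only zero is $\bar w$. They end at $(\Phi(x),\lambda-\bar\mu)$, whose index is $\pm1$. ∎

We are ready for the convergence theorem. Recall the definition of $\theta_k$ in (1.6).

**THEOREM 3.5.** *Let Assumption A hold, and let the constraints be redundant to order $\nu\in[2,\infty]$, which is no restriction if $\nu=2$. There exist $\bar\varepsilon,\bar\eta,c>0$ and $\bar\rho\ge\max\{\rho_*,2c\}$ with the following property. Let $w^0\in(\bar w+\bar\varepsilon B)\cap(\mathbb R^n\times Q)$. Let the penalty vectors in (2.2) be chosen in any way, possibly depending on the iterates, such that*
$$
\rho^k_{\min}\ge\bar\rho\ \ \text{for all }k,\qquad \sum_k\theta_k\le\bar\eta. \tag{3.9}
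$$
*Then the following assertions hold.*

(i) *At each iteration, (2.2) has a solution, even with $\epsilon_k=0$. For any choice of solutions, the estimates (1.6) hold, and*
$$
\|w^k-\bar w\|\le c\Big(\|w^0-\bar w\|+\sum_{j<k}\theta_j\Big). \tag{3.10}
$$

(ii) *The sequence $\{w^k\}$ converges to a point $w^*=(\bar x,\mu^*)$ with $\mu^*\in\mathcal M$.*

(iii) *If $\theta_k\le\sigma_k$ for all $k$, then the second condition in (3.9) holds automatically, and*
$$
\|w^{k+1}-w^*\|\le\frac{c}{\rho^k_{\min}}\,\|w^k-w^*\|.
$$
*The rate is thus $Q$-linear, and it is $Q$-superlinear if $\rho^k_{\min}\to\infty$.*

(iv) *If $\epsilon_k=0$ for all $k$, then $\|x^{k+1}-\bar x\|\le(c/\rho^k_{\min})\|x^k-\bar x\|$ for all $k\ge1$.*

*Proof.* Suppose that $w^k\in W$, that $\mu^k\in Q$, and that $w^{k+1}$ satisfies (2.2). By (2.1), the number $\tau$ in Proposition 3.3 is at most $(\beta+1)\sigma_k$. Hence (1.6) holds with some constant $c_1$. Take $\bar\rho\ge\max\{\rho_*,2c_1\}$, so that $\sigma_{k+1}\le\sigma_k/2$.

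We argue by induction, starting with $w^0\in W$. If $w^0,\dots,w^k$ have been constructed, then
$$
\|x^k-\bar x\|\le\beta\sigma_0,\qquad
\|\mu^k-\bar\mu\|\le\|\mu^0-\bar\mu\|+c_1\Big(2\sigma_0+\sum_{j<k}\theta_j\Big).
$$
Since $\sigma_0\le K\|w^0-\bar w\|$, this gives (3.10). We also have
$$
\rho^k_{\max}\big(\operatorname{dist}(\mu^k,\mathcal M)/\rho^k_{\min}\big)^\nu\le K\theta_k\le K\bar\eta.
$$
For small $\bar\varepsilon$ and $\bar\eta$, Proposition 3.4 therefore supplies $w^{k+1}$. This proves (i).

The dual steps are summable and $\sigma_k\to0$. Together with (2.1), this proves (ii) and gives
$$
\|w^k-w^*\|\le\beta\sigma_k+c_1\sum_{j\ge k}(\sigma_j+\theta_j). \tag{3.11}
$$

Reduce $\bar\varepsilon$ so that $2\sigma_0\le\bar\eta$. If $\theta_j\le\sigma_j$ for all $j$, then at each stage of the induction $\sum_{j\le k}\theta_j\le2\sigma_0\le\bar\eta$. Moreover, (3.11) and the Lipschitz continuity of $\sigma$ give
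$$
\|w^{k+1}-w^*\|\le K\sigma_{k+1}\le\frac{K\sigma_k}{\rho^k_{\min}}\le\frac{K}{\rho^k_{\min}}\|w^k-w^*\|.
$$
This proves (iii).

For exact iterations and $k\ge1$, (3.6) gives $\sigma_k\le\|g_{\mathcal I}(x^k)\|\le K\|x^k-\bar x\|$. Assertion (iv) now follows from $\|x^{k+1}-\bar x\|\le\beta\sigma_{k+1}$. To finish, let $c$ be the largest of the constants obtained, and increase $\bar\rho$ to at least $2c$. ∎

Note that the estimates in (i) for a given iteration use the hypotheses only up to that iteration.

If $\nu=\infty$, the theorem places no restriction on the parameters other than the threshold. For an arbitrary problem one can take $\nu=2$. The hypothesis of (iii) then follows from
$$
\rho^k_{\max}\,\sigma_k\le(\rho^k_{\min})^2,
$$
a condition that an implementation can check and enforce.

We close this section by relating (2.2) to the minimization in (1.3). We use the following growth property [7, Proposition 3.1]. If $F=f'$ and (1.5) holds, then there are $\gamma,\omega_0>0$ such that
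$$
\bar L\big(x,\hat\mu;(\omega_0,\dots,\omega_0)\big)\ge f(\bar x)+\gamma\|x-\bar x\|^2 \tag{3.12}
$$
for all $x$ near $\bar x$ and all $\hat\mu\in\mathcal M$ near $\bar\mu$.

**PROPOSITION 3.6.** *Let $F=f'$, let (1.5) hold, and let the constraints be redundant to order $\nu$. There are $\delta_2,\eta_2,\rho_{**}>0$ with the following property. Suppose that*
$$
\mu\in Q\cap(\bar\mu+\eta_2B),\qquad \rho_{\min}\ge\rho_{**},\qquad
\frac{\rho_{\max}}{\rho_{\min}}\operatorname{dist}(\mu,\mathcal M)^\nu\le\eta_2.
$$
*Then, for every global minimizer $x$ of $\bar L(\cdot,\mu;\rho)$ on $\bar x+\delta_2B$, the pair $(x,\Lambda(x,\mu;\rho))$ is an exact solution of the subproblem and belongs to $W$.*

*Proof.* Take $\delta_2,\eta_2\le\delta$ within the range of validity of (3.12), and let $\rho_{**}=\max\{1,2\omega_0\}$. Put $\lambda=\Lambda(x,\mu;\rho)$, and define $\hat\mu,s,\xi,v,V$ as in the proof of Proposition 3.3. We still have $\lambda_{\mathcal J}=0$ and (3.5).

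On the ball, the inactive terms in (1.2) are constant, and they vanish for the multiplier $\hat\mu$. The active terms vanish at $\bar x$. At $x$, the $i$th active term is the minimum of $\mu_it+\rho_it^2/2$ over $t=g_i(x)$ if $i\le l$, and over $t\ge g_i(x)$ otherwise. This minimum is attained at $t=V_i$. The minimality of $x$ and (3.12) therefore give
$$
f(x)+\langle\mu_{\mathcal I},V\rangle+\tfrac12\rho_{\min}\|V\|^2\le f(\bar x),
$$
$$
f(x)+\langle\hat\mu_{\mathcal I},V\rangle+\tfrac12\omega_0\|V\|^2\ge f(\bar x)+\gamma\xi^2.
$$
Subtracting, we get $\gamma\xi^2+\rho_{\min}\|V\|^2/4\le s\|V\|$. Hence
$$
\gamma\xi^2\le s^2/\rho_{\min},\qquad \gamma\xi^2\le s\|g_{\mathcal I}(x)\|. \tag{3.13}
$$
For small $\eta_2$ the point $x$ is interior to the ball, so $\Psi(x,\lambda)=0$.

The argument for (3.7), now using $\|\lambda-\hat\mu\|\le s+\|v\|$, gives $\|A^\top v\|\le K(s+\xi+\xi\|v\|)$. By (3.2) and the second inequality in (3.13), $b\xi^2\le Ks(\|v\|+b\xi^2)$. Thus $b\xi^2\le Ks\|v\|$ for small $\eta_2$. Using (3.1), the first inequality in (3.13), and $\nu\ge2$, we arrive at
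$$
\|v\|\le K\Big(s+s\|v\|+\frac{\rho_{\max}}{\rho_{\min}}s^\nu\Big).
$$
For small $\eta_2$ this implies $\|v\|\le K\eta_2$, and hence $\|\lambda-\bar\mu\|\le\delta$. ∎

## 4. Sharpness and related developments

### 4.1. The exponent cannot be improved

In this subsection $F=f'$ and $g$ is analytic near $\bar x$. Let $\nu$ be the largest order to which the constraints are redundant. It is the least order of vanishing at $\bar x$ of the analytic functions $g_i|_{N_{S,i}}$, over all nonspanning circuits $S$ and all $i\in S$. Thus $\nu\in\{2,3,\dots\}\cup\{\infty\}$.

Suppose that $\nu<\infty$. Fix $S$ and $i$ attaining this order, and let $T=\ker g_S'(\bar x)$. Near $\bar x$, the manifold $N_{S,i}$ is an analytic graph over $\bar x+T$. Hence there is a nonzero homogeneous polynomial $P$ of degree $\nu$ on $T$ such that
$$
g_i(x)=P\big(\Pi_T(x-\bar x)\big)+O(\|x-\bar x\|^{\nu+1}),\qquad x\in N_{S,i}. \tag{4.1}
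$$
Since $S$ is nonspanning, $\ker A$ is a proper subspace of $T$, and $S\ne\mathcal I$. For $R\ge\omega$, let $\rho[\omega,R]$ denote the penalty vector with components $R$ on $S$ and $\omega$ elsewhere.

**LEMMA 4.1.** *Let $\nu<\infty$, and let SOSC and strict complementarity hold at $\bar w$. Fix $\omega\ge\rho_*$ such that $H+\omega A^\top A$ is positive definite, and fix $u\in T$ with $P(u)\ne0$. Let $t_j\to0+$, $R_j\to\infty$ and $\mu^j\to\bar\mu$, where $\mu^j\in Q$, $\mu^j_{\mathcal J}=0$ and*
$$
t_j^{-1}A^\top(\mu^j-\bar\mu)_{\mathcal I}\to-(H+\omega A^\top A)u. \tag{4.2}
$$
*If $(x^j,\lambda^j)\to\bar w$ are exact solutions of the subproblems with data $(\mu^j,\rho[\omega,R_j])$, then*
$$
\frac{x^j-\bar x}{t_j}\to u,\qquad \liminf_{j\to\infty}\frac{\|\lambda^j-\mu^j\|}{R_jt_j^\nu}>0.
$$

*Proof.* We have $\sigma(\bar x,\mu^j)=\|A^\top(\mu^j-\bar\mu)_{\mathcal I}\|=O(t_j)$. By (2.1) and (3.4), both $\operatorname{dist}(\mu^j,\mathcal M)$ and $\|x^j-\bar x\|$ are $O(t_j)$.

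By strict complementarity, for large $j$ each component of $v^j=(\lambda^j-\mu^j)_{\mathcal I}$ equals the corresponding penalty parameter times the constraint value. Inequality (3.8) then gives $R_j\|g_S(x^j)\|^2=O(t_j^2)$. Every accumulation point $u^*$ of $(x^j-\bar x)/t_j$ therefore belongs to $T$.

Expanding the equality $\Psi(x^j,\lambda^j)=0$, we obtain
$$
H(x^j-\bar x)+A^\top(\mu^j-\bar\mu)_{\mathcal I}+A^\top v^j=o(t_j).
$$
For $z\in T$, the components of $Az$ indexed by $S$ vanish. Thus
$$
\langle v^j,Az\rangle=\omega\langle A(x^j-\bar x),Az\rangle+o(t_j).
$$
Together with (4.2), these relations show that $(H+\omega A^\top A)(u^*-u)$ is orthogonal to $T$. Since $u^*-u\in T$, positive definiteness gives $u^*=u$.

Suppose that $\|g_S(x^j)\|=o(t_j^\nu)$ along a subsequence. By the Lyusternik theorem, there are points $y^j\in N_{S,i}$ with $\|y^j-x^j\|=o(t_j^\nu)$. Then $g_i(y^j)=o(t_j^\nu)$, whereas (4.1) gives $g_i(y^j)/t_j^\nu\to P(u)\ne0$. This contradiction shows that $\liminf\|g_S(x^j)\|/t_j^\nu>0$. It remains to note that $\|v^j\|\ge R_j\|g_S(x^j)\|$. ∎

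**THEOREM 4.2.** *Let $g$ be analytic near a feasible point $\bar x$, and let its largest order of redundancy $\nu$ be finite.*

(i) *There are an analytic objective $f$ and a multiplier $\bar\mu$ satisfying SOSC with the following property. For every $\omega\ge\rho_*$ there exist $\varepsilon,c'>0$ and starting points $w^0$ arbitrarily close to $\bar w$ such that exact iterations with $\rho^k=\rho[\omega,R_k]$, $R_k\ge1/\varepsilon$, satisfy*
$$
\sigma_k>0,\qquad \|\mu^{k+1}-\mu^k\|\ge c'\theta_k \tag{4.3}
$$
*as long as $w^0,\dots,w^{k+1}\in\bar w+\varepsilon B$.*

(ii) *There is a nonzero polynomial on the symmetric matrices, depending only on $g$ and $\bar x$, with the following property. Let $f$ and $\bar\mu$ satisfy SOSC and strict complementarity at $\bar x$, and suppose that $H$ is not a zero of this polynomial. Then for every large $\omega$ there are $z\in\mathbb R^m$ and $\varepsilon>0$ such that, for $0<t\le\varepsilon$, $R\ge1/\varepsilon$ and $\mu=\bar\mu+tz$, we have $\mu\in Q$, and every exact solution with data $(\mu,\rho[\omega,R])$ satisfies*
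$$
\|x-\bar x\|+\|\lambda-\mu\|\ge\varepsilon\min\{1,Rt^\nu\}.
$$

*Proof.* We always take $\varepsilon\le1/\omega$, so that $R\ge\omega$.

(i) Choose $u_0\in T\setminus\ker A$ with $P(u_0)\ne0$. Let $E$ be a linear projection of $\mathbb R^n$ onto $\ker A$ with $Eu_0=0$. Define
$$
\ell(y)=\frac{\langle Ay,Au_0\rangle}{\|Au_0\|^2},\qquad H_0y=\ell(y)A^\top Au_0+E^\top Ey.
$$
The matrix $H_0$ is symmetric and positive semidefinite, and it is positive definite on $\ker A$. If $H_0y\in\operatorname{im}A^\top$, then taking the inner product with $Ey\in\ker A$ shows that $Ey=0$. In that case $H_0y=\ell(y)A^\top Au_0$. Since also $H_0u_0=A^\top Au_0$, we have
$$
H_0y\in\operatorname{im}A^\top\quad\Longrightarrow\quad
H_0y=\frac{\ell(y)}{1+\omega}\,(H_0+\omega A^\top A)u_0. \tag{4.4}
$$

Let $\bar\mu$ have components $1$ at the active inequalities and $0$ elsewhere, and set
$$
f(x)=\tfrac12\langle H_0(x-\bar x),x-\bar x\rangle-\langle\bar\mu,g(x)\rangle.
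$$
Then $H=H_0$, and SOSC and strict complementarity hold. The matrix $H_0+\omega A^\top A$ is positive definite for every $\omega>0$.

Call a pair $(x,\mu)$ *aligned* if $\mu\in Q$, $\mu_{\mathcal J}=0$, $\Psi(x,\mu)=0$, and
$$
\|x-\bar x-\ell(x-\bar x)u_0\|<\ell(x-\bar x).
$$
We claim that for some $\varepsilon>0$ the following holds. If $(x,\mu)\in\bar w+\varepsilon B$ is aligned, $R\ge1/\varepsilon$, and $(x^+,\mu^+)\in\bar w+\varepsilon B$ is an exact solution with data $(\mu,\rho[\omega,R])$, then
$$
(x^+,\mu^+)\text{ is aligned},\qquad \|\mu^+-\mu\|\ge\varepsilon R\,\ell(x-\bar x)^\nu. \tag{4.5}
$$

Suppose not, and take counterexamples $(x^j,\mu^j)$ for a sequence $\varepsilon_j\to0$. Put $\ell_j=\ell(x^j-\bar x)>0$. Passing to a subsequence, we may assume that $(x^j-\bar x)/\ell_j\to y$, where $\ell(y)=1$. The equality $\Psi(x^j,\mu^j)=0$ gives
$$
\ell_j^{-1}A^\top(\mu^j-\bar\mu)_{\mathcal I}\to-H_0y.
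$$
By (4.4), condition (4.2) holds with $u=u_0$ and $t_j=\ell_j/(1+\omega)$. Lemma 4.1, applied to the successors of $(x^j,\mu^j)$, shows that both parts of (4.5) hold for large $j$. This contradiction proves the claim.

Aligned pairs exist arbitrarily close to $\bar w$. To see this, take $\mu=\bar\mu+tz$ with $z_{\mathcal I}=-(1+\omega)Au_0$ and $z_{\mathcal J}=0$, and let $R=1/t$. Since $Rt^\nu\to0$ as $t\to0+$, Propositions 3.3 and 3.4 provide exact solutions tending to $\bar w$. By Lemma 4.1, they are aligned for small $t$.

Take such a pair as $w^0$. By (4.5), the iterates stay aligned while they remain in $\bar w+\varepsilon B$. For an aligned pair near $\bar w$ we have $x\ne\bar x$, so that by (2.1),
$$
0<\sigma(x,\mu)\le\|g_{\mathcal I}(x)\|\le K\ell(x-\bar x).
$$
Since $\theta_k=R_k(\sigma_k/\omega)^\nu$, assertion (4.3) follows from (4.5).

(ii) Let the columns of $Z$ form a basis of $\ker A$, and put
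$$
u(H)=u_0-Z(Z^\top HZ)^{-1}Z^\top Hu_0,
$$
with $u(H)=u_0$ if $\ker A=\{0\}$. Under SOSC this vector is well defined. It belongs to $T$, and $Hu(H)\in\operatorname{im}A^\top$.

The function $H\mapsto\det(Z^\top HZ)^\nu P(u(H))$ is a polynomial, with the empty determinant taken to be $1$. It is not identically zero, because $u(H_0)=u_0$. Suppose that it does not vanish at $H$. Take $\omega\ge\rho_*$ so large that $H+\omega A^\top A$ is positive definite, and choose $z$ with
$$
z_{\mathcal J}=0,\qquad A^\top z_{\mathcal I}=-(H+\omega A^\top A)u(H).
$$
By strict complementarity, $\bar\mu+tz\in Q$ for small $t$.

If the assertion failed for a sequence $\varepsilon_j\to0$, we would have $t_j\to0$, $R_j\to\infty$, and exact solutions $(x^j,\lambda^j)\to\bar w$ with $\|\lambda^j-\mu^j\|=o(R_jt_j^\nu)$. This contradicts Lemma 4.1. ∎

Item (i) explains the summability condition in (3.9). If $\sum_k\theta_k=\infty$ in that setting, the dual sequence has infinite length or the iterates leave a fixed neighborhood of $\bar w$. Item (ii) with $R=t^{-\nu}$ shows that, for generic objectives, no larger exponent can replace $\nu$ in Theorem 3.5.

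We also obtain the characterization announced in the introduction.

**COROLLARY 4.3.** *Let $g$ be analytic near a feasible point $\bar x$. The following statements are equivalent.*

(a) *The error bound (2.5) holds for every $J\subset\mathcal I$ with $\operatorname{rank}g_J'(\bar x)<\operatorname{rank}g'_{\mathcal I}(\bar x)$.*

(b) *For every $C^2$ objective and every multiplier $\bar\mu$ satisfying SOSC at $\bar x$, there are a neighborhood $U$ of $\bar w$ and $\bar\varepsilon,\bar\rho>0$ with the following property. For all $w^0\in(\bar w+\bar\varepsilon B)\cap(\mathbb R^n\times Q)$ and all penalty vectors with $\rho^k_{\min}\ge\bar\rho$, exact iterates can be chosen in $U$, and every such sequence $\{w^k\}$ converges $R$-linearly.*

*When these statements hold, (b) is also true with a $Q$-linear rate and quotient $c/\rho^k_{\min}$.*

*Proof.* By Proposition 2.3, statement (a) means that $\nu=\infty$. In that case Theorem 3.5 gives (b) and the last assertion.

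Let $\nu<\infty$, and suppose that (b) holds for the objective in Theorem 4.2(i). Fix $\omega$ above the thresholds in (b) and in Theorem 3.5. For $a>0$, start from an aligned point and choose
$$
R_k=\frac{a\,\omega^\nu}{(k+1)^2\sigma_k^\nu},\qquad\text{so that}\qquad \theta_k=\frac{a}{(k+1)^2}.
$$
Take $a$ small, and then take $w^0$ close enough to $\bar w$. By induction, Theorem 3.5 gives exact iterates with $\sigma_k\le2^{-k}\sigma_0$. Hence $R_k\ge a\omega^\nu/\sigma_0^\nu\ge1/\varepsilon$. By (3.10), the iterates remain in $U\cap(\bar w+\varepsilon B)$. They are therefore aligned, and $\sigma_k>0$.

Now (4.3) gives $\|\mu^{k+1}-\mu^k\|\ge c'a/(k+1)^2$ for all $k$. This is incompatible with $R$-linear convergence. ∎

### 4.2. Loss of the primal rate and loss of convergence

The lower bounds above concern the multipliers. The following examples show that a large enough imbalance also damages the primal sequence. Both use global minimizers in (1.3) and nondecreasing parameters. In both, the parameters may exceed any prescribed threshold, and $\mu^0$ may be arbitrarily close to a multiplier satisfying SOSC.

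**Example 4.4.** Consider
$$
\min\ \tfrac12(x_1^2+x_2^2)\quad\text{s.t.}\quad x_2^2-x_1^3=0,\quad x_2=0,
$$
with $\bar x=0$ and $\bar\mu=0$. Fix $\rho_2=\omega>0$. Let $\mu=(\mu_1,-s)$, where $s>0$ and $|\mu_1|s^2\le1$. Substitute $x=(s^2X_1,s^3X_2)$, and write $G=X_2^2-X_1^3$ and $M=\rho_1s^8$. Then
$$
s^{-4}\bar L=\tfrac12X_1^2-X_2+\tfrac12(1+\omega)s^2X_2^2+\mu_1s^2G+\tfrac12MG^2.
$$
At a global minimizer this value is nonpositive, and $|X_2|\le|X_1|^{3/2}+|G|^{1/2}$. For $M\ge1$ it follows that $X$ and $MG^2$ are uniformly bounded at the minimizers.

Hence, as $s\to0$ and $M\to\infty$, every accumulation point of the minimizers minimizes $X_1^2/2-X_2$ on the curve $G=0$. Writing this curve as $X=(t^2,t^3)$, we find that the only such point is $(9/4,27/8)$. There are thus $\bar s,\bar M>0$, with $8\omega\bar s^2\le1$, such that all minimizers lie in $[2,3]\times[3,4]$ whenever $s\le\bar s$ and $M\ge\bar M$.

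Stationarity in $x_1$ and the multiplier update then give
$$
\mu_1^+=\frac1{3x_1}\in\Big[\frac1{9s^2},\frac1{6s^2}\Big],\qquad s^+=s(1-\omega X_2s^2)\in[s/2,s).
$$
Therefore $|\mu_1^+|(s^+)^2\le1$ and $6\omega\le(s^+)^{-2}-s^{-2}\le24\omega$.

Start with $\mu^0=(0,-s_0)$, where $0<s_0\le\bar s$, and take any $\rho_1^k\ge\bar M(s_0^{-2}+24\omega k)^4$. By induction, the preceding estimates apply at every iteration. Thus $\|x^k\|$ is of exact order $1/k$, and $\mu_1^k$ grows like $k$. With both parameters equal to a large $\omega$, the same problem is solved at a $Q$-linear rate.

**Example 4.5.** Let $\varphi\in C^\infty(\mathbb R)$ have the zero set $\mathcal Z=\{0\}\cup\{\pm1/j!\mid j\ge1\}$. Consider
$$
\min\ -\tfrac12x^2\quad\text{s.t.}\quad\varphi(x)=0,\quad x=0.
$$
SOSC holds at $\bar x=0$, $\bar\mu=0$, because the cone in (1.5) is trivial. Fix $\rho_2=\omega>2$. For fixed $\mu$ and $\rho_1\to\infty$, the global minimizers of $\bar L$ approach the points of $\mathcal Z$ nearest to $-\mu_2/(\omega-1)$.

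Let $a=1/j!$ with $j\ge\omega$. Since
$$
\frac12\Big(a+\frac a{j+1}\Big)<\frac{\omega a}{2(\omega-1)}<a,
$$
there is $\zeta>0$ such that the unique nearest point is $\pm a$ whenever $|\mu_2\pm\omega a/2|\le\omega\zeta$.

Start with $\mu^0=(0,-\omega a/2)$. Choose increasing values $\rho_1^k\ge\omega$ so large that $|x^{k+1}-(-1)^ka|\le2^{-k-1}\zeta$. This is possible at every iteration, because the update $\mu_2^{k+1}=\mu_2^k+\omega x^{k+1}$ then maintains
$$
|\mu_2^k+(-1)^k\omega a/2|\le(1-2^{-k})\,\omega\zeta.
$$
The primal sequence has the two accumulation points $\pm a$, and both are infeasible. As $j\to\infty$, the starting multiplier tends to $\bar\mu$.

### 4.3. Rules for updating the penalty parameters

We finally show that, locally, the usual rules do not create a harmful imbalance. Here $\bar\varepsilon$, $\bar\rho$ and $c$ are the constants of Theorem 3.5 for $\nu=2$, so nothing is assumed about the constraints beyond smoothness.

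Fix $r>1$ and $\alpha\in(0,1)$, and put $V_i^k=(\mu_i^{k+1}-\mu_i^k)/\rho_i^k$ for $i=1,\dots,m$. For an equality constraint, $V_i^k=g_i(x^{k+1})$. Following the pattern of [15, 1], consider the rule
$$
\rho_i^{k+1}=\begin{cases}\rho_i^k&\text{if }|V_i^k|\le\alpha\pi_k,\\ r\rho_i^k&\text{otherwise,}\end{cases} \tag{4.6}
$$
where $\pi_k\ge\sigma_k/\sqrt m$ is a reference value. One admissible choice is $\pi_k=\sigma_k$. For exact iterations, (3.6) shows that the traditional choice $\pi_k=\|V^{k-1}\|_\infty$, with $\pi_0=+\infty$, is admissible too.

**COROLLARY 4.6.** *Let Assumption A hold, and let $w^0\in(\bar w+\bar\varepsilon B)\cap(\mathbb R^n\times Q)$. In each of the following cases, $\theta_k\le\sigma_k$ for all $k$, and hence the iterates (2.2) converge $Q$-linearly.*

(i) *The parameters satisfy $\rho^0_{\max}\sigma_0\le1$ and, for all $k$, $\rho^k_{\min}\ge\max\{\bar\rho,rc\}$ and $\rho^{k+1}_{\max}\le r\rho^k_{\max}$.*

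(ii) *The parameters are generated by (4.6), with $\rho^0_{\min}\ge\bar\rho$ and $R\sigma_0\le1$, where $R=\max\{\rho^0_{\max},\,2rc\sqrt m/\alpha\}$.*

*In case (ii), $\rho^k_{\max}\le R$ for all $k$, so the parameters change only finitely many times.*

*Proof.* Since $\rho^k_{\min}\ge1$, the inequality $\rho^k_{\max}\sigma_k\le1$ implies $\theta_k\le\sigma_k$. We verify this inequality by induction.

In case (i), (1.6) gives
$$
\rho^{k+1}_{\max}\sigma_{k+1}\le\frac{rc}{\rho^k_{\min}}\,\rho^k_{\max}\sigma_k\le1.
$$

In case (ii), suppose that $\rho^j_{\max}\le R$ and $\sigma_j\le\sigma_0$ for all $j\le k$. Then $\rho^j_{\max}\sigma_j\le1$ for these $j$. By (1.6), $\sigma_{k+1}\le\sigma_0$ and $|V_i^k|\le2c\sigma_k/\rho_i^k$. Rule (4.6) can therefore increase $\rho_i^k$ only if $\rho_i^k<2c\sqrt m/\alpha$. It follows that $\rho^{k+1}_{\max}\le R$. ∎

The argument for (ii) depends on $c$ being independent of the ratios between the parameters. In both cases $\rho^k_{\max}\sigma_k^2\le\sigma_0$. For optimization problems satisfying SOSC, Proposition 3.6 therefore applies at every iteration, after reducing $\bar\varepsilon$ and increasing $\bar\rho$ if necessary. The iterates may then be taken to be minimizers of the augmented Lagrangian over a fixed ball around $\bar x$.

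## 5. Concluding remarks

With separate penalty parameters, second-order sufficiency alone does not guarantee local linear convergence of the augmented Lagrangian method. The smallest parameter gives a bound on the contraction of the residual. The largest one can move the iterates along the multiplier set by an amount of order $\rho_{\max}(\sigma/\rho_{\min})^\nu$. Keeping the sum of these amounts small restores local convergence without any constraint qualification, and for analytic constraints the exponent $\nu$ is exact.

Our necessity results assume analytic constraints, whereas the divergent Example 4.5 is only of class $C^\infty$. We do not know whether, under SOSC and for analytic data, the primal sequence of minimizers over a small fixed ball must converge for every nondecreasing choice of sufficiently large parameters. It would also be of interest to find the counterpart of $\nu$ for nonpolyhedral conic constraints with one parameter per block.

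## REFERENCES

[1] R. Andreani, E.G. Birgin, J.M. Martínez, and M.L. Schuverdt. Augmented Lagrangian methods under the constant positive linear dependence constraint qualification. *Math. Program.*, 111:5–32, 2008.

[2] D.P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, New York, 1982.

[3] A.R. Conn, N. Gould, A. Sartenaer, and Ph.L. Toint. Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints. *SIAM J. Optim.*, 6:674–703, 1996.

[4] D. Dadush, S. Huiberts, B. Natura, and L.A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Math. Program.*, 204:135–206, 2024.

[5] I.I. Dikin. On the speed of an iterative process. *Upravlyaemye Sistemy*, 12:54–60, 1974.

[6] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.

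[7] D. Fernández and M.V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22:384–407, 2012.

[8] N.T.V. Hang and M.E. Sarabi. Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems. *SIAM J. Optim.*, 31:2665–2694, 2021.

[9] N.T.V. Hang and E. Sarabi. Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627, 2023.

[10] B. Hermans, A. Themelis, and P. Patrinos. QPALM: a proximal augmented Lagrangian method for nonconvex quadratic programs. *Math. Program. Comput.*, 14:497–541, 2022.

[11] M.R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.*, 4:303–320, 1969.

[12] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. *Math. Program.*, 142:591–604, 2013.

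[13] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. *Comput. Optim. Appl.*, 60:111–140, 2015.

[14] R. Janin. Directional derivative of the marginal function in nonlinear programming. *Math. Program. Study*, 21:110–126, 1984.

[15] M.J.D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, ed., *Optimization*, pp. 283–298. Academic Press, London, 1969.

[16] R.T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM J. Control*, 12:268–285, 1974.

[17] R.T. Rockafellar. Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming. *Math. Program.*, 199:375–420, 2023.

[18] G.W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

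[19] T. Tang and K.-C. Toh. A preconditioned augmented Lagrangian method for solving semidefinite programming problems. arXiv:2605.17089, 2026.

[20] M.J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38:1006–1018, 1990.

[21] S.A. Vavasis. Stable numerical algorithms for equilibrium systems. *SIAM J. Matrix Anal. Appl.*, 15:1108–1131, 1994.
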